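# CREST: Complete Two-tier Causal Discovery and the Threshold for Small Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** In many omics studies, $d_Z$ background variables are known to precede $d_X$ foreground variables. ASCEND aims to reach the conclusions of the confounder blanket learner (CBL) in this setting with smaller conditioning sets. Its completeness is relative to a restricted "lazy" oracle, and the size of its conditioning sets is not bounded in advance.

**Results:** We present CREST, which returns every identifiable ancestral relation in the foreground with $O(d_Xd_Z+k\,d_X^{s+2})$ independence tests. Here $k$ bounds the foreground in-degree and $s$ is the size of the largest unoriented clique. Each test conditions on at most $h+k$ variables, where $h$ is the h-index of the moral graph, with unknown background dependences counted as present. For an independent background this is $O(k\sqrt{d_X})$. We show that $h$ is a sharp threshold for polynomial cost. We also determine the optimal number of tests for every limit $m$ on conditioning size, up to a polynomial factor of fixed degree. For an independent background it is the median of $(d_X/m^2)^k$, $d_X^s$ and $(d_X/m)^k$. The lower bounds hold even for algorithms that only have to match CBL.

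## 1 Introduction

Multi-omic data often come with a partial causal order. Genotypes, for example, are fixed before transcripts are made. The $p=d_X+d_Z$ variables then split into a background $Z$ and a foreground $X$, and we want to know which foreground variables are ancestors of which.

A constraint-based method answers this with conditional independence (CI) tests, and it spends two resources. The number of tests governs its running time. Their *order*, the size of the conditioning set, governs whether they can be carried out with the available samples.

CBL (Watson and Silva, 2022) conditions on the whole background and on the known non-descendants of each pair. ASCEND (Asiedu and Watson, 2026) conditions on nearest ancestors instead. Its main guarantee states that it is as informative as CBL, and hence lazy-oracle complete, with $O(d_X^2\,p\,\bar s)$ tests. Here $\bar s$ is the largest order that happens to occur. This leaves open how small the order can be made, and whether lazy completeness is the most one can afford.

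General-purpose complete methods lie at the extremes. PC (Spirtes et al., 2000) uses many tests of low order. MARVEL (Mokhtarian et al., 2021) and GAS (Franquesa Monés et al., 2026) use fewer tests, whose order can be linear in $p$.

We introduce CREST (Complete Recovery by Earlier-Side Testing). Like GAS, it grows an ancestral set. To decide whether a placed variable is a nearest ancestor of an unplaced one, it conditions on the blanket of the *placed* variable, which is already known. This fails only for variables with large blankets, and those are few enough to be conditioned on together.

Section 2 states the results, and Sections 3 and 4 compare them with earlier work. Appendix A specifies the algorithm and Appendix B contains all proofs.

## 2 Results

We work in the setting of Asiedu and Watson: a two-tier directed acyclic graph (DAG) $G$ on the observed variables, and an exact CI oracle. We use three parameters.

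- $k\ge1$ bounds the number of parents of a foreground variable.
- $s$ is the size of the largest foreground clique in which no edge has an identifiable direction. Thus $1\le s\le k+1$, and $s=1$ means that the foreground graph is identifiable.
- $h$ is the least integer $t$ such that at most $t$ vertices have degree above $t$ in the graph $\Gamma$ defined next.

The user may supply a *map* $L$, an undirected graph on $Z$ that contains the moral graph of the background. A partition into independent linkage blocks is an example. The complete graph is always a valid map. The graph $\Gamma$ is the union of $L$ and the moral graph of $G$.

### 2.1 Complete discovery with small conditioning sets

On every two-tier DAG, CREST returns exactly the identifiable ancestral relations, without being told $k$, $s$ or $h$ (Theorems 1 and 2). It uses

$$O\big(d_Xd_Z+k\,d_X^{s+2}\big)\ \text{ tests, each of order at most }\ h+k, \tag{1}$$

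with an absolute constant (Theorem 3). If the map has maximum degree $\Delta$, then

$$h\le\Delta+\sqrt{k(k+1)\,d_X}, \tag{2}$$

however large the background is.

### 2.2 The h-index is the threshold

Consider systems with independent background, $s=1$ and $h\le H$. By (1), order $H+k$ allows $O(d_Xd_Z+kd_X^3)$ tests. At order $m\le H$, matching CBL can require

$$\tfrac13\,(H/m)^{k-2}\ \text{ tests} \tag{3}$$

(Theorem 4). When $\log p\ll k\ll H$, the cost is therefore polynomial at order $(1+\varepsilon)H$ and superpolynomial at order $(1-\varepsilon)H$.

### 2.3 The full trade-off

Suppose all edges within the background are known to lie in a set $D$ of $d_D$ variables. The case $d_D=d_Z$ means no knowledge, and $d_D=0$ means an independent background. Put

$$\Lambda=1+\Big(\frac{d_D}{m}\Big)^{k}+\operatorname{median}\Big\{\Big(\frac{d_X}{m^2}\Big)^{k},\ d_X^{\,s},\ \Big(\frac{d_X}{m}\Big)^{k}\Big\}. \tag{4}$$

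For fixed $k$ and every order limit $m\ge k$, complete discovery is possible with $O(d_Xd_Z+(d_X+d_D)^3\Lambda)$ tests. Merely matching CBL requires $\Omega(\Lambda/d_X^3)$ tests (Theorem 5).

For an independent background and $m=d_X^{\mu}$, the exponent of $d_X$ is as follows, up to an additive error of 3 and apart from the term $d_Xd_Z$. The table takes $s\le k$.

| Range of $\mu$ | Exponent |
|---|---|
| $0<\mu\le\frac12(1-s/k)$ | $k(1-2\mu)$ |
| $\frac12(1-s/k)\le\mu\le1-s/k$ | $s$ |
| $1-s/k\le\mu\le1$ | $k(1-\mu)$ |

The middle range is a plateau, across which squaring the permitted order saves at most a polynomial factor of fixed degree.

## 3 Comparison against ASCEND and the confounder blanket learner

**Information.** CREST is complete among all algorithms that use CI tests. It dominates every sound lazy oracle algorithm. By Theorem 5, settling for CBL's output saves at most a polynomial factor of fixed degree, at any order.

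**Number of tests.** The coefficient of $d_Z$ falls from $d_X^2\bar s$ to $d_X$, which is optimal. For $s=1$ the remaining term is $kd_X^3$, against $\bar s d_X^3$ for ASCEND. This is the only case in which a sound method can orient every foreground edge. For larger $s$ our exponent grows, and the plateau shows that this is unavoidable at the orders CREST uses.

**Order.** Take a chain $x_1\to\dots\to x_{d_X}$ in which each $x_i$ has its own independent background parent. All of these parents are nearest ancestors of $x_{d_X}$ in ASCEND's first sweep, so $\bar s\ge d_X$. With the empty map, CREST has order at most 6.

Our proofs use none of the theorems of Asiedu and Watson.

## 4 Comparison against causal discovery baselines

Taking $Z=\emptyset$ gives ordinary structure learning, for which no map is needed. Below, $\delta$ is the maximum degree.

| Complete method | Tests | Largest order |
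|---|---|---|
| PC | $p^{O(\delta)}$ | $O(\delta)$ |
| MARVEL, with total conditioning | $O(p^2+pk^22^k)$ | $p-2$ |
| GAS | $p^{O(s)}$ | up to $\Theta(p)$ |
| CREST | $O(kp^{s+2})$ | $h+k=O(k\sqrt p)$ |

The closest algorithm is GAS, which builds on Shiragur et al. (2024). The growing ancestral set and the parameter $s$ come from that line of work. Our discarding rules are variants of theirs, which descend from the minimal dependences of Claassen and Heskes (2011). Testing a pair through the smaller of two blankets goes back to Margaritis and Thrun (1999), and the h-index of a graph was studied by Eppstein and Spiro (2009). Lemma 6, an auxiliary step for the last row of the trade-off, combines MARVEL's elimination scheme with a sink criterion in the style of Dor and Tarsi (1992).

The closest lower bound is that of Korhonen et al. (2024), for undirected Markov networks with bounded order. Lemma 10 adapts their randomly labelled band graph. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what low-order tests can identify, rather than how many are needed. The contributions here are the order bound $h+k$, its sharpness, and the median law (4).

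## 5 Discussion

**Limitations.** We count oracle calls and report no finite-sample guarantees or experiments. We assume no hidden confounders, whereas CBL allows them. A small order requires some knowledge of the background, although the term $(d_D/m)^k$ shows that this is necessary. In Theorem 5 the constants depend on $k$, and a polynomial gap remains, so its lower bounds say little for very small $k$.

**Conclusion.** Small conditioning sets are compatible with full completeness. For identifiable systems, the order needed for a polynomial number of tests is set by the number of highly connected variables.

# A CREST: Method Details

## A.1 Notation and definitions

Let $V=Z\cup X$. We write $\mathrm{Pa}$ and $\mathrm{An}$ for parents and ancestors, and count each vertex as its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members. The *family* of $v$ is $\{v\}\cup\mathrm{Pa}(v)$. For ancestral $P$, the moral graph $M(P)$ makes the family of each $v\in P$ a clique. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent.

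For distinct $x,y\in X$, we write $x\prec y$ if $x$ is an ancestor of $y$, $x\preceq y$ if $x$ is not a descendant of $y$, and $x\sim y$ if neither is an ancestor of the other.

**Definition 1 (Identifiability).** Two two-tier DAGs are *equivalent* if they have the same d-separations. A relation, or the direction of an edge, is *identifiable* if it is shared by all two-tier DAGs equivalent to $G$.

**Definition 2 (Nearest ancestors).** For ancestral $P\supseteq Z$ and $x\notin P$, let $B_P(x)$ be the set of $u\in P$ that have a directed path to $x$ with no other vertex in $P$. Let $\Gamma_P=L\cup M(P)$, and let $N_P(u)$ be the set of neighbours of $u$ in $\Gamma_P$.

We use four standard facts.

- **(F1)** $S$ d-separates $a$ and $b$ if and only if it separates them in $M(\mathrm{An}(\{a,b\}\cup S))$ (Lauritzen et al., 1990). Separation in the moral graph of a larger ancestral set therefore suffices.
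- **(F2)** $S$ d-separates $a$ and $b$ if $\mathrm{Pa}(a)\subseteq S$ and $S\cup\{b\}$ contains no descendant of $a$. This follows from (F1).
- **(F3)** Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F4)** A DAG without v-structures has a chordal skeleton. For each vertex $v$, a chordal graph has an acyclic orientation without v-structures in which $v$ has no parent (Tarjan and Yannakakis, 1984).

Call a walk *open given $S$* if its colliders lie in $\mathrm{An}(S)$ and its other vertices lie outside $S$. Skipping the colliders gives a walk in the moral graph of (F1) that avoids $S$. Hence the endpoints of an open walk are d-connected.

## A.2 Assumptions

**Assumption 1 (Two tiers).** $G$ is a DAG on $V$ with no edge from $X$ to $Z$. It is compatible with the map, meaning $M(Z)\subseteq L$.

**Assumption 2 (Oracle).** For distinct $a,b$ and $S\subseteq V\setminus\{a,b\}$, the oracle reports $a\perp b\mid S$ exactly when $S$ d-separates $a$ and $b$ in $G$.

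## A.3 The CREST algorithm

CREST maintains an ancestral set $P$, initially $Z$, and the graph $\Gamma_P$, initially $L$. It stores answers to questions of the form "is $u\in B_P(x)$?" and does not retest a stored answer. While $P\ne V$, it runs the following round.

**Step 1 (Light ancestors).** Let $t$ be the h-index of $\Gamma_P$, and let $Y$ be the set of *hubs*, the vertices of degree above $t$ in $\Gamma_P$. For each $x\notin P$ compute
$$A_x=\{u\in P\setminus Y:\ u\not\perp x\mid N_P(u)\}.$$
Let $A$ be a smallest of these sets.

**Step 2 (Hub ancestors).** For each $x$ with $A_x=A$ compute
$$B_x=A\cup\{u\in Y:\ u\not\perp x\mid (A\cup Y)\setminus\{u\}\}.$$
Let $B$ be a smallest of these sets, and let $C=\{x:A_x=A,\ B_x=B\}$.

**Step 3 (Discarding).** For $\ell=1,2,\dots$, perform all tests

- (T1) $a\perp b\mid B\cup T$, with $a,b\in C$, $T\subseteq C\setminus\{a,b\}$ and $|T|\le\ell-1$;
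- (T2) $w\perp u\mid (B\setminus\{u\})\cup T$, with $w\in C$, $u\in B$, $T\subseteq C\setminus\{w\}$ and $|T|\le\ell$.

Mark vertices of $C$ as discarded by the following rules. Marking does not change $C$.

- (D1) For each independence in (T1), discard every $v\in C\setminus(T\cup\{a,b\})$ that depends on both $a$ and $b$ given $B\cup T$.
- (D2) For each $w$ that has an independence in (T2), choose one with $|T|$ least. Discard $w$, and discard every $v\in C\setminus(T\cup\{w\})$ with $v\not\perp w\mid(B\setminus\{u\})\cup T$.

Let $J$ be the graph on the undiscarded vertices that joins the pairs not separated in (T1). Stop at the first $\ell$ for which $J$ has no clique of size $\ell+1$.

**Step 4 (Extension).** Record an acyclic orientation of $J$ without v-structures, and an edge from every member of $B$ to every vertex of $J$. Add the vertices of $J$ to $P$. Add the new edges and a clique on $B$ to $\Gamma_P$. Erase the stored answers with $u\in B$.

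**Output.** Call an acyclic reorientation of the recorded edges within $X$ *admissible* if it has the same v-structures $a\to c\leftarrow b$ with $a\in X$ as the recorded graph. Report the relations that hold in all admissible reorientations. This requires no further tests.

# B Theoretical Guarantees

## B.1 Soundness

In Lemmas 1–4, $P\supseteq Z$ is ancestral, and $\Gamma_P$ and the stored answers are correct.

**Lemma 1 (Either side screens).** Let $x\notin P$, $u\in P$ and $S\subseteq P\setminus\{u\}$.

(a) If $u\in B_P(x)$, then $u\not\perp x\mid S$.

(b) If $u\notin B_P(x)$, and $S$ contains $B_P(x)$ or $N_P(u)$, then $u\perp x\mid S$.

*Proof.* For (a), the directed path in Definition 2 is open.

For (b), consider $M(P\cup\mathrm{An}(x))$. An edge of this graph that is not in $M(P)$ lies in the family of some $w\in\mathrm{An}(x)\setminus P$. A directed path from $w$ to $x$ avoids $P$, so the parents of $w$ in $P$ belong to $B_P(x)$. Vertices of $P\setminus B_P(x)$ therefore have the same neighbours as in $M(P)$. Hence each of $B_P(x)$ and $N_P(u)$ separates $u$ from $x$, and (F1) applies. ∎

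**Lemma 2 (Steps 1 and 2).** We have $A_x=B_P(x)\setminus Y$, and $B_x=B_P(x)$ whenever $A_x=A$. The set $P\cup C$ is ancestral, and $|A|\le|B|\le k$.

*Proof.* The two identities follow from Lemma 1. If $y\notin P$ is a parent of $x$, then $B_P(y)\subseteq B_P(x)$. For $x\in C$, minimality of $A$ gives $A_y=A$, and minimality of $B$ then gives $y\in C$. So $P\cup C$ is ancestral. A vertex of $C$ with no parent in $C$ consequently has parent set exactly $B$, whence $|B|\le k$. ∎

Call $v\in C$ *regular* if $\mathrm{Pa}(v)=B\cup K$ for a possibly empty clique $K\subseteq C$. Let $R$ be the set of $v\in C$ whose ancestors in $C$ are all regular. Let $\omega$ be the size of the largest clique in $G[R]$.

**Lemma 3 (Reorientation).** The set $R$ is nonempty and $P\cup R$ is ancestral. Replacing $G[R]$ by any acyclic orientation of its skeleton without v-structures gives an equivalent DAG. In particular, each $v\in R$ has parent set $B$ in some equivalent DAG. Moreover, $\omega\le s$ and $|B|+\omega-1\le k$.

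*Proof.* A vertex of $C$ with no parent in $C$ belongs to $R$. The parents of a member of $R$ lie in $B\cup R$, so $P\cup R$ is ancestral.

The replacement creates no cycle, since $P$ and $P\cup R$ stay ancestral. Before and after it, the parents of each $v\in R$ consist of $B$ and a clique in $R$. All of $B$ is adjacent to all of $R$, so the non-adjacent pairs of parents of $v$ are exactly the non-adjacent pairs in $B$. Other parent sets do not change. Equivalence follows from (F3).

Since $G[R]$ has no v-structure, (F4) lets us give any chosen $v\in R$ no parent in $R$. Thus every edge in $R$ takes both directions, and $\omega\le s$. Finally, the last vertex of a largest clique has at least $|B|+\omega-1$ parents. ∎

**Lemma 4 (Step 3).** Step 3 stops at $\ell=\omega$, and $J$ is then the skeleton of $G[R]$.

*Proof.* *No $v\in R$ is ever discarded.* Work in an equivalent DAG with $\mathrm{Pa}(v)=B$.

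Suppose (D1) discards $v$. Open paths from $v$ to $a$ and to $b$ both start with an edge out of $v$, because $B$ is conditioned on. Joining them gives an open walk from $a$ to $b$, a contradiction.

Suppose (D2) discards $v$. Then $v\ne w$, because $v$ is adjacent to $u$. An open path from $v$ to $w$ starts with $v\leftarrow u$ or with an edge out of $v$. In the first case delete $v$, and in the second prepend $u\to v$. Either way we obtain an open walk from $u$ to $w$, a contradiction.

So $J$ always contains the skeleton of $G[R]$, and Step 3 cannot stop while $\ell<\omega$. Now let $\ell=\omega$.

*Non-adjacent $a,b\in R$ are separated in (T1).* Name them so that $b$ is not a descendant of $a$. The set $T=\mathrm{Pa}(a)\cap C$ lies in $R$ and forms a clique with $a$, so $|T|\le\ell-1$. By (F2), $a\perp b\mid B\cup T$.

*Every $v\in C\setminus R$ is discarded.* Choose an irregular ancestor $w\in C$ of $v$ that is earliest in a topological order. Put $K=\mathrm{Pa}(w)\cap C$. Then $K\subseteq R$ and $\mathrm{Pa}(w)\subseteq B\cup K$. No descendant of $w$ lies in $P\cup R$.

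If $K$ contains non-adjacent $a,b$, take the set $T\subseteq R$ just found. The directed paths from $a$ and from $b$ through $w$ to $v$ avoid $B\cup T$. So (D1) discards $v$.

Otherwise $K$ is a clique, $|K|\le\ell$, and some member of $B$ is not a parent of $w$. By (F2), $w$ has an independence in (T2). Let $(u,T)$ be the choice made in (D2). The set $\mathrm{An}(B\cup\{w\})$ meets $T$ in $T\cap\mathrm{An}(w)$. By (F1), the independence therefore survives when $T$ is replaced by $T\cap\mathrm{An}(w)$, and minimality gives $T\subseteq\mathrm{An}(w)$. Hence either $v=w$, or a directed path from $w$ to $v$ avoids the conditioning set. So (D2) discards $v$.

Thus $J$ is the skeleton of $G[R]$, and it has no clique of size $\ell+1$. ∎

**Theorem 1 (Soundness).** CREST stops after at most $d_X$ rounds. The recorded edges together with $G[Z]$ form a DAG equivalent to $G$, and every reported relation is true.

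*Proof.* We argue by induction over rounds. By Lemmas 2–4, a round adds the nonempty set $R$ and keeps $P$ ancestral. The edges it adds to $\Gamma_P$ are exactly those of the families of $R$.

It remains to check the stored answers with $u\in P\setminus B$. Suppose a directed path from $u$ has no other vertex in $P$ and meets $R$. Its second vertex then lies in $R$, because $P\cup R$ is ancestral, and this forces $u\in B$. So for $u\notin B$ and $x\notin P\cup R$, membership in $B_P(x)$ and in $B_{P\cup R}(x)$ agree.

Applying the replacement of Lemma 3 to each round gives the equivalence. By (F3), $G[X]$ is an admissible reorientation, so all reported relations hold in $G$. ∎

## B.2 Completeness

**Theorem 2 (Global completeness).** CREST reports exactly the identifiable relations. It is at least as informative as every sound algorithm that uses CI tests. On some DAG it is strictly more informative than every sound lazy oracle algorithm.

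*Proof.* By (F3), the foreground subgraph of an equivalent DAG is admissible. Conversely, take an admissible reorientation and attach $G[Z]$ and the edges between tiers. V-structures with both parents in $Z$ are untouched, and the others are preserved by definition. The result is therefore equivalent to $G$. Directed paths between foreground vertices stay in $X$, which proves the first claim.

Equivalent DAGs give the same oracle answers and are compatible with the same maps. So a sound algorithm reports only identifiable relations.

For the last claim, take the foreground $a\to b\to e$, $a\to c\to e$, with all background vertices isolated. Until it records a first relation, a lazy oracle algorithm may only test a foreground pair given $Z$, or a background vertex against a foreground vertex (Watson and Silva, 2022, Definition 5). These tests have the same answers for every complete DAG on $\{a,b,c,e\}$. A sound lazy algorithm thus records nothing, whereas CREST reports $b\prec e$. ∎

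## B.3 Complexity

**Theorem 3 (Complexity).** CREST satisfies (1), and (2) holds.

*Proof.* Since $\Gamma_P\subseteq\Gamma$, we have $|Y|\le t\le h$. Step 1 has order at most $h$, and Step 2 at most $h+k$. By Lemmas 3 and 4, Step 3 has order at most $|B|+\omega-1\le k$.

Steps 1 and 2 test a pair $(u,x)$ at most once, plus once after each erasure. A round erases at most $kd_X$ answers, so these steps use at most $pd_X+kd_X^2$ tests in total. Level $\ell$ of Step 3 uses $O(k|C|^{\ell+1})$ tests, including at most $|C|^2$ for (D2). Summing over $\ell\le\omega\le s$ and over rounds gives $O(kd_X^{s+2})$.

For (2), suppose $h>\Delta$. By minimality of $h$, at least $h$ vertices have degree at least $h$ in $\Gamma$. Every edge outside $L$ lies in a foreground family, so there are at most $\binom{k+1}{2}d_X$ such edges. Hence $(h-\Delta)^2\le h(h-\Delta)\le k(k+1)d_X$. ∎

We now impose a limit $m$ on the order. Let $L$ consist of a clique on $D$ and no other edges. Let $\mathcal C$ be the class of compatible DAGs with foreground in-degree at most $k$ and unoriented clique size at most $s$. Put $p_0=d_X+d_D$. In Lemmas 5 and 6 and Theorem 5, constants may depend on $k$.

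An algorithm *solves* $\mathcal C$ if it is sound on every compatible DAG and complete on $\mathcal C$. It may abstain elsewhere. Its *cost* is the largest number of tests it makes on $\mathcal C$.

An *$m$-cover* of a set of size $n$ is a family of subsets of size at most $m$ such that every subset of size at most $k$ lies in a member. For $m\ge k$ there is one with $O(1+(n/m)^k)$ members: split the set into groups of size $\lfloor m/k\rfloor$, the last possibly smaller, and take all unions of at most $k$ groups.

**Lemma 5 (CREST with an order limit).** For $m\ge2k$, the class $\mathcal C$ can be solved at order $m$ with cost
$$O\Big(d_Xd_Z+p_0^3\big[(d_D/m)^k+(d_X/m^2)^k+d_X^s\big]\Big).$$

*Proof.* In Step 1, take $t=m$. In Step 2, try the sets $S=A\cup F$, with $F$ in an $(m-k)$-cover of $Y$. Let $A_x=A$. By Lemma 1, $S$ contains $B_P(x)$ if and only if $u\perp x\mid S$ for every $u\in Y\setminus S$. When it does, the tests $u\perp x\mid S\setminus\{u\}$ for $u\in F$ determine $B_P(x)$. Let $B$ be a smallest set found in this way. Abstain if none is found, or if any step requires order above $m$.

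If $B_P(x)$ is found, then so is $B_P(y)$ for each parent $y\notin P$ of $x$, since $A_y=A$ and $B_P(y)\subseteq B_P(x)$. The proofs of soundness and completeness therefore apply to every run that does not abstain. On $\mathcal C$, we have $|A|\le k$, and some $x$ with $A_x=A$ has all its parents in $P$. Its set $B_P(x)$ has size at most $k$ and is found. Step 3 has order at most $k$, so the run does not abstain.

A vertex outside $D$ meets only edges from foreground families. Hence $|Y|\le d_D+k(k+1)d_X/m$. The new Step 2 costs $O\big(d_X^2|Y|(1+(|Y|/m)^k)\big)$ over all rounds. The other steps are bounded as in Theorem 3. ∎

**Lemma 6 (Elimination).** For $m\ge k$, the class $\mathcal C$ can be solved at order $m$ with cost
$$O\Big(d_Xd_Z+p_0^3\big[1+(d_D/m)^k+(d_X/m)^k\big]\Big).$$

*Proof.* Drop every $z\in Z\setminus D$ that is marginally independent of each foreground variable. These vertices are isolated, and on $\mathcal C$ at most $d_D+(k+1)d_X$ vertices remain. Call the remaining set $W$. We remove foreground vertices from $W$ one at a time, replacing $G$ by an equivalent DAG so that $W$ stays ancestral.

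For $x\in W\cap X$, let $B$ be its set of neighbours in $M(W)$. A set $S\subseteq W\setminus\{x\}$ contains $B$ if and only if $x\perp y\mid S$ for all $y\in W\setminus(S\cup\{x\})$. One direction is (F1). For the other, an omitted parent or child is dependent on $x$, and if none is omitted, an omitted co-parent is dependent on $x$. For the same reasons, $S\supseteq B$ implies $B=\{y\in S:x\not\perp y\mid S\setminus\{y\}\}$. Searching an $m$-cover of $W\setminus\{x\}$ thus finds $B$ whenever $|B|\le k$.

Accept $x$ if $|B|\le k$ and both of the following hold:

1. $x\not\perp a\mid S$ for all $a\in B$ and $S\subseteq B\setminus\{a\}$.
2. For all distinct $a,b\in B$ and $S\subseteq B\setminus\{a,b\}$, if $a\perp b\mid S\cup\{x\}$ then $a\perp b\mid S$.

By (F1), a foreground vertex with no child in $W$ and at most $k$ parents is accepted.

Now let $x$ be any accepted vertex. Every $a\in B$ is adjacent to $x$. Otherwise the neighbours of $x$ in $M(\mathrm{An}(\{a,x\}))$ would form a subset of $B\setminus\{a\}$ that violates condition 1.

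Also, every child $c\in W$ of $x$ is adjacent to every other $a\in B$. Suppose not. Swapping $a$ and $c$ if necessary when both are children, we may assume that $a$ is not a descendant of $c$. Then $a\perp c\mid\mathrm{Pa}(c)$, where $x\in\mathrm{Pa}(c)\subseteq B\cup\{x\}$. Omitting $x$ opens the path through $x$, which violates condition 2.

Reversing all edges from $x$ into $W$ therefore creates no cycle and changes no v-structure. In the resulting equivalent DAG, $x$ has parent set $B$ and no child in $W$, and no other in-degree has increased. Record these parents and remove $x$. If no vertex is accepted, abstain. This never happens on $\mathcal C$.

At the end we know the foreground parent sets of an equivalent DAG, and we report as CREST does. There are at most $d_X^2$ searches, each using $O\big(p_0(1+(p_0/m)^k)\big)$ tests. ∎

## B.4 Optimality

**Definition 3 (Matching CBL).** A possibly randomised algorithm *matches CBL* on a class if two conditions hold. On every DAG compatible with the map, its output is correct with probability at least $2/3$. On every member of the class, its output includes all relations returned by the oracle version of CBL with probability at least $2/3$.

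Every algorithm that solves $\mathcal C$ matches CBL on it.

We recall CBL (Watson and Silva, 2022, Algorithm 1). It sweeps over the unlabelled pairs $\{v,w\}$. It takes $S$ to be $Z$ together with the other foreground vertices known to be non-descendants of both. If $v\perp w\mid S$, it records $v\sim w$. Otherwise, for $u\in S$ and $S'=S\setminus\{u\}$, it records

- $v\prec w$ if $u\not\perp w\mid S'$ and $u\perp w\mid S'\cup\{v\}$ (deactivation);
- $v\preceq w$ if $u\perp v\mid S'$ and $u\not\perp v\mid S'\cup\{w\}$ (activation).

It closes $\prec$ under transitivity, merges opposite $\preceq$ labels into $\sim$, and stops when a sweep changes nothing. It is sound (their Theorem 1).

**Lemma 7 (Indistinguishability).** Let $(G,G')$ be a random pair of compatible DAGs. Suppose that $G$ is always in the class, and that CBL on $G$ returns a relation that is false in $G'$. Suppose also that there is a fixed table of answers such that, for each test of order at most $m$, both graphs agree with the table with probability at least $1-\varepsilon$. Then matching CBL at order $m$ costs at least $1/(3\varepsilon)$.

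*Proof.* Let $Q$ be the cost. Run the algorithm against the table for at most $Q$ tests. This run is independent of $(G,G')$. With probability at least $1-Q\varepsilon$, both graphs agree with all its answers. In that event the run on $G$ halts within these tests, and the run on $G'$ with the same random bits is identical. The relation is reported with probability at least $2/3$ on $G$ and at most $1/3$ on $G'$. Hence $Q\varepsilon\ge1/3$. ∎

**Lemma 8 (Twins).** Let $x,y\in X$ be childless with the same parent set $\Pi$. Let $G'$ be $G$ with the edge $x\to y$ added.

(a) $G$ and $G'$ agree on every test whose conditioning set does not contain $\Pi$.

(b) If some $z\in\Pi\cap Z$ has no neighbours other than $x$ and $y$, then CBL returns $x\sim y$ on $G$.

*Proof.* (a) We compare the moral graphs in (F1). If $y$ does not occur in the test, they coincide. If $y$ occurs and $x$ does not, $G'$ adds a vertex joined to the clique $\Pi\cup\{y\}$. If both occur, $G'$ adds only the edge $xy$, and $x,y$ already have a common neighbour outside the conditioning set. Neither change affects separation.

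(b) By soundness, CBL never orders the twins by $\prec$. Activation never applies to them either. Indeed, by symmetry $u\perp x\mid S'$ implies $u\perp y\mid S'$. So $S'$ d-separates $u$ from $\{x,y\}$, and hence $u\perp x\mid S'\cup\{y\}$. The pair thus stays unlabelled until $x\sim y$ is recorded.

Suppose this never happens. When CBL visits $\{c,x\}$ with $c\notin\{x,y\}$, its set $S$ omits $y$. If $c\perp x\mid S$, it records $c\sim x$. Otherwise an open path from $c$ to $x$, extended by $x\leftarrow z$, shows that $z\not\perp c\mid(S\setminus\{z\})\cup\{x\}$. Also $z\perp c\mid S\setminus\{z\}$, because every path from $z$ to $c$ has a twin as a collider. So CBL learns $c\preceq x$, and likewise $c\preceq y$. In its last sweep it tests the twins given $V\setminus\{x,y\}$ and records $x\sim y$, a contradiction. ∎

In the constructions below, all vertices not mentioned are isolated.

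**Lemma 9 (Hiding among hubs).** Let $N\ge k\ge3$, $1\le m\le N$, $d_Z\ge1$ and $d_X\ge N(m+2)+3$. There is a class of DAGs with independent background, in-degree at most $k$ and $s=1$ on which matching CBL at order $m$ costs at least $\frac13(N/m)^{k-2}$. If $N\ge k+3$, its members have $h\le N$ for the empty map.

*Proof.* Put $r=N(m+1)$. The foreground contains a set $U=\{u_1,\dots,u_N\}$ and a path $c_0\to c_1\to\dots\to c_r$. Add $u_j\to c_i$ whenever $i\ge1$ and $i\equiv j\pmod N$. Add twins $x,y$ with parent set $\{z,c_r\}\cup T$, where $z\in Z$ is fixed and $T$ is a uniformly random $(k-2)$-subset of $U$.

Every edge lies in a v-structure, so $s=1$. Vertices outside $U$ have moral degree at most $k+3$, which gives the claim about $h$.

Take as the table the answers of the same construction with $T=U$. Consider a test whose conditioning set $S$ has $|S|\le m$ and $T\not\subseteq S$. If neither twin occurs in the test, the ancestral subgraph in (F1) does not depend on $T$.

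If a twin occurs, the ancestral set contains $U$ and the whole path, and it does not depend on $T$. Split $c_1,\dots,c_r$ into $m+1$ runs of length $N$. Some run avoids $S$. Through this run, all of $U\setminus S$ lies in one component of the moral graph minus $S$. The only edges that depend on $T$ join its members to one another, or to $z$, $c_r$ and the twins that occur. Since $T\setminus S\ne\emptyset$, the components are the same as for $T=U$.

So $G$ agrees with the table, and by Lemma 8(a) so does $G'$. Finally, $\Pr(T\subseteq S)\le(m/N)^{k-2}$. Apply Lemmas 7 and 8(b). ∎

**Lemma 10 (Hiding in a band).** Let $k\ge4$, $4\le s\le k+1$, $m\ge1$, $d_Z\ge1$ and $N=d_X-2\ge2k$. Matching CBL on $\mathcal C$ at order $m$ costs at least
$$\frac16\min\Big\{\frac1N\Big(\frac Nm\Big)^{k-2},\ \binom N{s-2}\Big\}.$$

*Proof.* Fix $x,y\in X$ and $z\in Z$. Label the other foreground vertices $b_1,\dots,b_N$ uniformly at random, and put $q=s-1$. Include $b_i\to b_j$ whenever $1\le j-i\le k$, except when $j=i+1$ and $q$ divides $i$. Make $x,y$ twins with parents $z,b_{N-k+2},\dots,b_N$.

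*The graph is in $\mathcal C$.* In-degrees are at most $k$, and edges into the twins lie in v-structures. Consider an edge $b_i\to b_j$ with $j-i>q$. There is a multiple $a$ of $q$ with $i\le a\le j-2$, and $b_a\to b_j\leftarrow b_{a+1}$ is a v-structure. If $i=a$, the direction of the edge is identifiable.

If $i<a$, then $b_i$ is a parent of the non-adjacent vertices $b_a$ and $b_{a+1}$. By (F3), it points to at least one of them in every equivalent DAG. So it is always an ancestor of $b_j$, and the direction is again identifiable. Unoriented cliques therefore have at most $q+1=s$ vertices.

*Most tests reveal nothing.* Call $S$ *revealing* if it contains $k-2$ consecutive band vertices, or if its intersection with the band equals $\{b_1,\dots,b_j\}$ for some $s-2\le j<k-2$. Let $S$ be non-revealing. From any $b_i$ with $i\le N-k+1$ we can step along an edge to one of $b_{i+2},\dots,b_{i+k-1}$ outside $S$. This determines all answers given $S$:

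- If $j-i>k$, repeated steps from $b_i$ reach some $b_{i'}$ with $2\le j-i'\le k$. So $b_i\not\perp b_j\mid S$.
- Suppose $q$ divides $a$ and $b_a\perp b_{a+1}\mid S$. Then $S$ contains their common parents, the preceding $\min(a-1,k-1)$ band vertices. This forces $s-2\le a-1<k-2$. Every later band vertex descends from one of the common children $b_{a+2},b_{a+3}$, so none is in $S$. Then $S$ is revealing, a contradiction.
- Repeated steps lead from any band vertex outside $S$ to a parent of the twins outside $S$. So each twin depends on every such vertex, and on the other twin.
- Consequently, $z$ depends on a band vertex exactly when $S$ contains a twin.

Adjacent pairs are always dependent, and isolated vertices are always independent of everything. None of these answers depends on the labelling, so they define a table. A non-revealing set does not contain all parents of the twins, so $G'$ also agrees with the table.

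A fixed set of size at most $m$ is revealing with probability at most $N(m/N)^{k-2}+\binom N{s-2}^{-1}$. For the second term, only one value of $j$ is possible, and $\binom Nj\ge\binom N{s-2}$ because $N\ge2k$. Apply Lemmas 7 and 8(b). ∎

**Theorem 4 (Threshold).** Let $k\ge3$, $H\ge k+3$, $d_Z\ge1$ and $d_X\ge H(H+2)+3$. Consider the DAGs with independent background, empty map, foreground in-degree at most $k$, $s=1$ and $h\le H$. On this class CREST is complete with $O(d_Xd_Z+kd_X^3)$ tests of order at most $H+k$. For $1\le m\le H$, matching CBL on it at order $m$ costs at least $\frac13(H/m)^{k-2}$.

*Proof.* Combine Theorems 2 and 3 with Lemma 9 for $N=H$. ∎

**Theorem 5 (Median law).** Fix $k\ge1$ and $1\le s\le k+1$. Let $d_X\ge2$, $d_Z\ge1$, $0\le d_D\le d_Z$ and $m\ge k$, and let $\Lambda$ be as in (4).

(a) A deterministic algorithm solves $\mathcal C$ at order $m$ with cost $O(d_Xd_Z+(d_X+d_D)^3\Lambda)$.

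(b) Matching CBL on $\mathcal C$ at order $m$ costs $\Omega(\Lambda/d_X^3)$. If $s\ge2$, it also costs $\Omega(d_Xd_Z)$.

*Proof.* Write $\alpha=(d_X/m^2)^k$, $\beta=d_X^s$ and $\gamma=(d_X/m)^k$. Since $\alpha\le\gamma$, their median is $\max\{\alpha,\min(\beta,\gamma)\}$.

(a) For $m\ge2k$, use the better of Lemmas 5 and 6, and note that $\min(\alpha+\beta,\gamma)\le\alpha+\min(\beta,\gamma)$. For $m<2k$ we have $\gamma=O(\alpha)$, so Lemma 6 suffices.

(b) At least one test is needed, because CBL returns $x\sim y$ on the empty graph. We may therefore ignore any case in which the claimed bound is $O(1)$. We treat the remaining terms separately.

*The term $\alpha$.* We may assume that $k\ge4$ and that $d_X/m^2$ is large. Lemma 9 with $N=\lfloor(d_X-3)/(m+2)\rfloor\ge m$ gives $\Omega((d_X/m^2)^{k-2})$, which is $\Omega(\alpha/d_X^2)$.

*The term $\min(\beta,\gamma)$.* We may assume that $k,s\ge4$ and $d_X\ge2k+2$. Lemma 10 gives $\Omega(\min(\beta,\gamma)/d_X^3)$.

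*The term $(d_D/m)^k$.* We may assume that $m\le d_D$. Put a complete DAG on $D$, and let the parent set of two twins $x,y$ be a uniformly random $k$-subset $T$ of $D$. CBL conditions on $Z$ and so returns $x\sim y$. Given any $S\not\supseteq T$, two variables are dependent exactly when both lie in $D\cup\{x,y\}$. Lemmas 7 and 8(a) give a cost of at least $\frac13(d_D/m)^k$.

*The term $d_Xd_Z$.* Let the table be that of $\lfloor d_X/2\rfloor$ disjoint foreground edges. Choose one of them, $v\to w$, and a vertex $z\in Z$ uniformly at random. Let $G$ add the edge $z\to v$, and let $G'$ instead reverse $v\to w$. For $s\ge2$ we have $G\in\mathcal C$, and CBL returns $v\prec w$ by deactivation. A test departs from the table only if its endpoints are $z$ and one of $v,w$. Lemma 7 gives a cost of at least $\frac13d_Z\lfloor d_X/2\rfloor$. ∎
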